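# Locating minisum spheres on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minisum circle in the Euclidean plane passes through at least two of the given facilities. We ask in which geometries this remains true. On a complete Riemannian manifold of dimension at least two, let $N_k$ be the number of facilities that some optimal system of $k$ concentric spheres is guaranteed to intersect, whenever an optimum exists. For $k\ge2$ we prove that $N_k=k+1$ if the manifold is globally harmonic, and $N_k=k$ otherwise. Among compact manifolds this characterizes the symmetric spaces of rank one. For a single sphere we prove the same result in dimensions two and three, and for locally symmetric spaces. In every dimension, global harmonicity implies $N_1=2$, and $N_1=2$ forces an Einstein metric whose injectivity radius equals its diameter.

## 1 Introduction

Brimberg, Juel and Schöbel [4] proved that a circle minimizing the sum of weighted distances to facilities in the plane must intersect two of them. One incidence comes from choosing the radius as a weighted median, as was known from Drezner, Steiner and Wesolowsky [7], and this works for any metric. The second incidence depends on the geometry, and it is what confines the center to the bisectors. Nievergelt [11] obtained it in Euclidean spaces of all dimensions. Circles on the round sphere are studied in [3], and normed spaces in Körner [9] and Körner, Martini and Schöbel [10].

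This paper asks which Riemannian geometries provide the additional incidence. We treat a single sphere together with systems of $k$ concentric spheres, the pattern of the ring roads in Pearce [13]. The answer is given by the *harmonic manifolds*, in which the mean curvature of a geodesic sphere depends only on its radius. For a complete manifold of dimension at least two we prove the following.

- If the manifold is globally harmonic, every optimal system has a sphere through two facilities. If an optimum exists, some optimal system intersects at least $k+1$ facilities (Theorem 1). No manifold guarantees $k+2$ (Corollary 1).
- For each $k\ge2$, no other manifold guarantees $k+1$ incidences (Theorem 2).
- For $k=1$, a guarantee of two incidences forces an Einstein metric whose injectivity radius equals its diameter (Theorem 3). In dimensions two and three, it holds exactly for Euclidean, hyperbolic, spherical and elliptic geometry (Theorem 4).

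Thus the theorem of [4] fails on every ellipsoid that is not round, and on every flat torus. On the other hand, it holds in the nonsymmetric spaces of Damek and Ricci [5]. For a single sphere in dimension four or more, we obtain the full converse only for locally symmetric spaces.

Theorem 1 builds on the Laplacian argument of [4]. The main contribution lies in the converses, for which we know of no precedent in Riemannian geometry. Our power series follow the tradition of Ledger's conditions for harmonic spaces [1, Ch. 6]. We also use the observation of Szabó [14] and Nikolayevsky [12] that the volume density along a geodesic is a kernel of finite rank.

Section 2 fixes the notation, and Section 3 treats harmonic manifolds. Section 4 converts an incidence guarantee into an identity for Hessians of distance functions. This identity is analyzed for several spheres in Section 5 and for one sphere in Section 6. Section 7 states what remains open.

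## 2 Notation

Let $M$ be a complete, connected, smooth Riemannian manifold of dimension $m\ge2$, with distance $d$. An *instance* consists of $n\ge k+2$ distinct facilities $A_j\in M$ with weights $w_j>0$. We write $d_j=d(\cdot,A_j)$.

A *solution* $C=(X;r_1,\dots,r_k)$ consists of a center $X$ and radii $0\le r_1\le\dots\le r_k$. Put
$$d(C,A)=\min_i|d(X,A)-r_i|.$$
The radial deviation $|d(X,A)-r_i|$ equals the distance from $A$ to the $i$-th sphere whenever $r_i$ does not exceed the injectivity radius at $X$. We say that $C$ *intersects* $A$ if $d(C,A)=0$. Two solutions are *equivalent* if they define the same function $d(C,\cdot)$. Problem (P$_k$) is
$$\min f(C)=\sum_{j=1}^n w_j\,d(C,A_j).$$

Let $N_k(M)$ be the largest integer $N$ such that every instance having an optimal solution has one that intersects at least $N$ facilities.

**Geodesics.** Write $\gamma_v(t)=\exp_X(tv)$ for $v\in T_XM$. The letter $u$ denotes a unit vector, and $\tau(u)\in(0,\infty]$ is the distance to the cut point along $\gamma_u$. The function $\tau$ is continuous. Its minimum and maximum over the unit sphere at $X$ are denoted by $\operatorname{inj}(X)$ and $\operatorname{ecc}(X)$. For given $X$, let
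$$U(r)=\{u:\tau(u)>r\}.$$
We use two known facts.

- **(F1)** The cut points joined to $X$ by at least two minimizing geodesics are dense in the cut locus of $X$ [2].
- **(F2)** If $\operatorname{inj}(X)=\operatorname{ecc}(X)$ for all $X$, then $\tau$ is constant on the unit tangent bundle. For noncompact $M$ this is immediate. For compact $M$ it is part of the characterization of Blaschke manifolds in [1, Ch. 5].

For $0<t<\tau(u)$, the function $d(\cdot,\gamma_u(t))$ is smooth near $X$, and its gradient at $X$ is $-u$. Let $H(u,t)$ be its Hessian at $X$.

We call $M$ *globally harmonic* if $\tau$ is a constant $D\in(0,\infty]$ and there is a function $h$ such that
$$\operatorname{tr}H(u,t)=h(t)\qquad\text{for all }X,\ u\text{ and }0<t<D.$$
Every complete, simply connected harmonic manifold has this property [1, Ch. 6]. Examples are Euclidean spaces, noncompact symmetric spaces of rank one, and Damek–Ricci spaces. The compact globally harmonic manifolds are exactly the round spheres, the real, complex and quaternionic projective spaces, and the Cayley plane. This follows from Szabó's theorem [14] together with [1, Ch. 5].

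**Jacobi fields.** Let $R_v(t)$ be the Jacobi operator along $\gamma_v$ in a parallel orthonormal frame. Let $E,S$ be the matrix solutions of $Y''+R_vY=0$ with $E(0)=S'(0)=I$ and $E'(0)=S(0)=0$. For $v=u$, the standard formula for the Hessian and the constancy of Wronskians give
$$H(u,t)=S(t)^{-1}E(t),\qquad \partial_tH(u,t)=-(S^TS)^{-1}\qquad\text{on }u^\perp. \tag{1}$$
In particular, $\operatorname{tr}H(u,t)$ is strictly decreasing in $t$.

Let $G(v)$ be the Hessian of $\frac12d(\cdot,\exp_Xv)^2$ at $X$, and put $F=\operatorname{tr}G$. The function $G$ is smooth near $v=0$, and
$$tH(u,t)=G(tu)-u\otimes u,\qquad G(v)=I-\tfrac13R_v(0)-\tfrac1{12}R_v'(0)+O(|v|^4). \tag{2}$$

Finally, put
$$Y(s,t)=S(s)E(t)^T-E(s)S(t)^T,\qquad \omega(s,t)=\frac{\det Y(s,t)}{(s-t)^m}. \tag{3}$$
As a function of $s$, the matrix $Y$ solves the Jacobi equation with $Y(t,t)=0$ and $\partial_sY(t,t)=I$. Hence $\omega$ is smooth and $\omega(t,t)=1$. It is symmetric, since $Y(t,s)=-Y(s,t)^T$. Before the cut point we have
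$$F\big((t-s)\gamma_v'(s)\big)=(s-t)\operatorname{tr}(\partial_sY\,Y^{-1})=m+(s-t)\,\partial_s\log\omega(s,t). \tag{4}$$

For a function $\varphi$ on the tangent bundle, $\mathcal D\varphi(v)=\frac{d}{ds}\big|_{s=0}\varphi(\gamma_v'(s))$ denotes its derivative along geodesics.

## 3 Finding spheres on a harmonic manifold

We begin with the median property, which holds on every manifold.

**Lemma 1** *Let $C$ be optimal with $f(C)>0$. Assign each facility to a nearest sphere, and let $J_i$ be the class of sphere $i$. Then the radii are distinct, the classes are nonempty, and there are numbers $\lambda_j\in[-w_j,w_j]$ such that*
$$\sum_{j\in J_i}\lambda_j=0,\qquad \lambda_j=w_j\operatorname{sign}(d_j(X)-r_i)\quad\text{if }j\in J_i,\ d_j(X)\ne r_i.$$
*Each sphere that intersects no facility can be moved onto a facility of its class without loss of optimality. In particular, $N_k(M)\ge k$.*

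Proof:
If a class were empty, we could move its sphere onto a facility with $d(C,A_j)>0$ and lower the objective. If two radii were equal, we could choose the assignment so that a class is empty.

Each $r_i$ minimizes the convex piecewise linear function $\sum_{j\in J_i}w_j|d_j(X)-r|$. The $\lambda_j$ express that zero is a subgradient. The minimum is also attained at a breakpoint, which gives the assertion about moving spheres. Finally, a solution of value zero intersects all facilities. $\diamond$

**Theorem 1** *Let $M$ be globally harmonic and $k\ge1$. In every optimal solution of (P$_k$), some sphere intersects at least two facilities. Consequently $N_k(M)\ge k+1$.*

Proof:
The claim is clear if $f(C)=0$. Suppose that $f(C)>0$ and that each sphere intersects at most one facility.

Move the center to a nearby point $X'$. If sphere $i$ intersects $A_s$, give it the radius $d_s(X')$. Otherwise keep its radius. By Lemma 1, the cost with the old assignment is
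$$g(X')=\sum_j\lambda_jd_j(X').$$
Thus $g$ has a local minimum at $X$.

Within each class the coefficients sum to zero. If $\lambda_a>0>\lambda_b$ in one class, then $d_a(X)>d_b(X)$, because at most one facility lies on that sphere. Hence $g$ is a positive combination of differences
$$d_a-d_b\qquad\text{with }0\le d_b(X)<d_a(X)\le D.$$
At least one difference occurs, since $g(X)>0$.

We bound each difference from above by a smooth function that agrees with it at $X$ and has negative Laplacian there. Choose $t$ strictly between $d_b(X)$ and $d_a(X)$. Let $A'$ be the point at distance $t$ from $X$ on a minimizing geodesic to $A_a$. Then
$$d_a\le d(\cdot,A')+d_a(X)-t,$$
with equality at $X$, and the right side has Laplacian $h(t)$ at $X$. If $d_b(X)>0$, then $d_b$ is smooth near $X$ and $\Delta d_b(X)=h(d_b(X))>h(t)$ by (1). If $d_b(X)=0$, we use $d_b\ge\Lambda d_b^2$ near $X$, where $\Lambda>0$ satisfies $2m\Lambda>h(t)$.

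Adding these bounds gives a smooth function with a local minimum at $X$ and negative Laplacian at $X$, which is impossible. The bound on $N_k(M)$ now follows from Lemma 1. $\diamond$

## 4 Finding instances with few incidences

To prove a converse, we need instances with a prescribed global optimum. We first show how to turn a local optimum into a global one.

A point $X$ is a *pole* if $\operatorname{inj}(X)=\infty$. A point $X^*$ is an *antipode* of $X$ if $d(X,\cdot)+d(X^*,\cdot)$ is constant. An antipode is unique, and it can exist only if $M$ is compact. The set $\Omega$ of points that are poles or have an antipode is closed. Hence
$$M'=M\setminus\partial\Omega$$
is open and dense.

Call $C=(X;r_1,\dots,r_k)$ *admissible* if $X\in M'$, if $0<r_1<\dots<r_k<\operatorname{ecc}(X)$, and if either $k=1$ or $r_1<\operatorname{inj}(X)$. In that case
$$\Sigma_i=\{\gamma_u(r_i):u\in U(r_i)\}$$
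is a nonempty smooth hypersurface. We put $\Sigma=\bigcup_i\Sigma_i$ and $|C'-C|=d(X',X)+\sum_i|r_i'-r_i|$.

**Lemma 2** *Let $C$ be admissible and let $\mathcal N$ be a neighborhood of $C$. There are a nonempty finite set $\mathcal B\subset\Sigma$ and a number $\delta>0$ such that every solution $C'$ with $\sum_{B\in\mathcal B}d(C',B)<\delta$ is equivalent to a solution in $\mathcal N$.*

Proof:
Suppose not. Using a countable dense subset of $\Sigma$, we obtain solutions $C_\nu=(X_\nu;r_{\nu1},\dots,r_{\nu k})$, none equivalent to a member of $\mathcal N$, with $d(C_\nu,B)\to0$ for all $B\in\Sigma$. After passing to a subsequence we may assume the following:

- the centers $X_\nu$ converge to a point $X'$ or tend to infinity;
- the functions $d(X_\nu,\cdot)-d(X_\nu,X)$ converge locally uniformly to a 1-Lipschitz function $\beta$;
- each sequence $r_{\nu i}-d(X_\nu,X)$ converges in $[-\infty,\infty]$.

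Then $\beta$ takes at most $k$ values on $\Sigma$. It equals a constant $\beta_0$ on $\Sigma_1$, because $k=1$ or $\Sigma_1$ is connected. If $X_\nu\to X$, then $C_\nu\to C$, since the $r_i$ are distinct. So this case does not occur.

The limit $\ell=\lim d(X_\nu,B)\in(0,\infty]$ is the same for all $B\in\Sigma_1$. A limit of minimizing geodesics from $B$ to $X_\nu$ is a geodesic of length $\ell$ along which $\beta$ decreases at unit rate. It realizes the distance to $\Sigma_1$, so it leaves $\Sigma_1$ orthogonally. Two geodesics of unit descent cannot cross at an interior point, since a broken path would then be minimizing.

The geodesic from $B=\gamma_u(r_1)$ can point inward for at most one $u$. Indeed, if $\ell\le r_1$, its endpoint $X'\ne X$ determines $u$. If $\ell>r_1$, two inward geodesics would cross at $X$. Put $L=r_1+\ell$. By continuity, $\beta$ decreases at unit rate along $\gamma_u|_{[r_1,L)}$ for every $u\in U(r_1)$.

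These geodesics do not cross, so by (F1) no cut point of $X$ has its distance in $(r_1,L)$. Therefore $U(r_1)=\{u:\tau(u)\ge L\}$ is both open and closed, and it is the whole unit sphere. We distinguish two cases.

(i) $L=\infty$. Then $X$ is a pole. Since $X\in M'$, all points within some distance $\varepsilon\in(0,r_1)$ of $X$ are poles. The geodesic from $X_\nu$ to $X$ therefore remains minimizing when it is extended by $\varepsilon$. In the limit we find a point $Z$ with $d(X,Z)=\varepsilon$ and $\beta(Z)=\beta(X)+\varepsilon$. Paths from $X_\nu$ to $X$ cross $\Sigma_1$, so $\beta(X)=\beta_0+r_1$. But $\beta(Z)\le\beta_0+r_1-\varepsilon$, a contradiction.

(ii) $L<\infty$. Every geodesic from $X$ is minimizing until it reaches $X'$ at time $L$, so $X'=X^*$. The radii of $C_\nu$ converge to $L-r_k,\dots,L-r_1$. Since $X\in M'$, the antipodal map is defined near $X$. It is continuous and injective, and hence open by invariance of domain. So, for large $\nu$, the point $X_\nu$ is the antipode of a point close to $X$. Taking this point as the center gives solutions equivalent to $C_\nu$ that converge to $C$, again a contradiction. $\diamond$

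**Lemma 3** *Let $C$ be admissible. Suppose that the objective $f_0$ of a finite weighted set of facilities satisfies*
$$f_0(C')\ge f_0(C)+c\,|C'-C|^2 \tag{5}$$
*on a neighborhood $\mathcal N$ of $C$, where $c>0$. Then one can add at least two facilities, none intersected by $C$, so that the optimal solutions are exactly those equivalent to $C$.*

Proof:
Take $\mathcal B$ and $\delta$ from Lemma 2, and fix $W$ with $W\delta>f_0(C)+1$. For each $B=\gamma_u(r_i)\in\mathcal B$, add the two facilities $B^\pm=\gamma_u(r_i\pm\varepsilon)$ with weight $W$. The new objective satisfies $f(C)=f_0(C)+2W|\mathcal B|\varepsilon$. We show that every sufficiently small $\varepsilon>0$ works.

The function $d(\cdot,B^+)-d(\cdot,B^-)$ has value $2\varepsilon$ and gradient zero at $X$. Its Hessian is $O(\varepsilon)$ on a neighborhood of $X$ that does not depend on $\varepsilon$. So on a fixed neighborhood $\mathcal N'\subset\mathcal N$ of $C$,
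$$d(C',B^+)+d(C',B^-)\ge d(X',B^+)-d(X',B^-)\ge2\varepsilon-O(\varepsilon)\,d(X',X)^2.$$
By (5), $C$ is the unique minimizer of $f$ in $\mathcal N'$.

On $\mathcal N\setminus\mathcal N'$, the difference $f_0-f_0(C)$ is bounded below by a positive constant. Hence $f>f(C)$ there.

If $C'$ is not equivalent to a solution in $\mathcal N$, the new facilities alone cost at least $W(2\delta-2|\mathcal B|\varepsilon)\ge W\delta>f(C)$. $\diamond$

The next lemma links the location problem to the geometry. It says that an incidence guarantee always comes from a second-order operator, which plays the role of the Laplacian in Theorem 1.

**Lemma 4** *Suppose that $N_k(M)\ge k+1$, and let $C$ be admissible. There are a positive semidefinite operator $P$ on $T_XM$ with $\operatorname{tr}P=m$, a vector $b$, and numbers $a_1,\dots,a_k$ such that*
$$\operatorname{tr}\big(PH(u,r_i)\big)=a_i+\langle b,u\rangle\qquad\text{for all }i\text{ and all }u\in U(r_i). \tag{6}$$
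*Moreover, $P$ can be chosen singular in each of the following cases:*

*(a) $X$ has a cut point at a distance $t<r_k$, where $k=1$ or $t>(r_{k-1}+r_k)/2$;*

*(b) $N_k(M)\ge k+2$.*

Proof:
Fix points $B_i=\gamma_{u_i}(r_i)\in\Sigma_i$. To an index $i$, a sign $\sigma$, and a function $\varphi$ that is smooth near $X$, associate the vector
$$\sigma\,\big(e_i,\ \nabla\varphi(X),\ \operatorname{Hess}\varphi(X)\big)\in\mathbb R^k\times T_XM\times\operatorname{Sym}(T_XM).$$
Let $\mathcal K$ be the convex cone generated by the following choices.

1. $\varphi=d(\cdot,A)$ with $A=B_i$, and either sign.
2. $\varphi=d(\cdot,A)$ with $A=\gamma_u(t)$, and $\sigma=\operatorname{sign}(t-r_i)$. Here $u\in U(r_i)$, $0<t<\tau(u)$, $t\ne r_i$, and $t$ is closer to $r_i$ than to any other radius.

In case (a), by (F1) we may assume that the cut point $A$ is reached by minimizing geodesics with directions $u'\ne u''$. Put
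$$\varphi'=d(\cdot,\gamma_{u'}(t/2))+t/2,\qquad \varphi''=d(\cdot,\gamma_{u''}(t/2))+t/2.$$
For every $\Lambda>0$, add the generator with $i=k$, $\sigma=-1$ and
$$\varphi=\tfrac12(\varphi'+\varphi'')-\Lambda(\varphi'-\varphi'')^2.$$
Near $X$ we have $d(\cdot,A)\le\min(\varphi',\varphi'')\le\varphi$. Thus every generator listed so far belongs to a point $A$ such that
$$d(C',A)\ge\sigma\,(\varphi(X')-r_i')\quad\text{for }C'\text{ near }C,\text{ with equality at }C. \tag{7}$$

In case (b), choose $B_0=\gamma_{u_0}(r_1)\in\Sigma_1$ with $u_0\neq u_1$, and add the generator $(0,0,(u_0-u_1)\otimes(u_0-u_1))$. For every $\Lambda>0$ and all $C'$ near $C$,
$$d(C',B_0)+d(C',B_1)\ge\Lambda\big(d(X',B_0)-d(X',B_1)\big)^2. \tag{8}$$
At $X$, the right side has value and gradient zero, and its Hessian is $2\Lambda(u_0-u_1)\otimes(u_0-u_1)$.

Suppose that a finite positive combination of generators equals $(0,0,Q)$ with $Q$ positive definite. Use its coefficients as weights on the corresponding points $A$, and add weight one at each of $B_1,\dots,B_k$. In case (b), add a further unit weight at $B_0$ and at $B_1$. Now sum the inequalities (7), together with (8) in case (b). The terms $r_i'$ and the gradients cancel, so that
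$$f_0(C')\ge f_0(C)+c'\,d(X',X)^2+\sum_{i=1}^k|d(X',B_i)-r_i'|$$
near $C$, with $c'>0$. This implies (5). Lemma 3 gives an instance whose optimal solutions intersect exactly $k$ facilities, or exactly $k+1$ in case (b). This contradicts the assumption on $N_k(M)$.

Hence $\mathcal K$ is disjoint from the convex cone of all such $(0,0,Q)$. By separation there is a nonzero linear functional $(\alpha,b,P)$ that is nonpositive on $\mathcal K$ and has $P$ positive semidefinite. Letting $t$ tend to $r_i$ from both sides in the second family of generators gives (6), with $a_i=-\alpha_i$.

If $P=0$, then (6) forces $b=0$ and $\alpha=0$, because $U(r_i)$ is open in the unit sphere. So $P\neq0$, and we can normalize its trace. In case (a), letting $\Lambda\to\infty$ gives $P(u'-u'')=0$. In case (b), the added generator gives $P(u_0-u_1)=0$. $\diamond$

For a small sphere, the operator $P$ is almost determined.

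**Lemma 5** *Fix $X$. Suppose that $r$ is small, $P$ is symmetric, and $\operatorname{tr}(PH(u,r))=a+\langle b,u\rangle$ for all $u$. Then*
$$P=\frac{\operatorname{tr}P}{m}\,I+O(r^2|P|),\qquad b=O(r|P|).$$

Proof:
By (2), $\operatorname{tr}P-\langle Pu,u\rangle+O(r^2|P|)=ra+r\langle b,u\rangle$. Compare the spherical harmonics of degrees two and one. $\diamond$

For small radii, this rules out case (b) of Lemma 4. Together with Lemma 1 we obtain the following.

**Corollary 1** *For every $M$ and every $k\ge1$, the number $N_k(M)$ is $k$ or $k+1$.*

## 5 The case of several concentric spheres

When $k\geq2$, the same $P$ and $b$ must serve a very small sphere and a sphere of arbitrary radius. This leads to a complete answer.

**Theorem 2** *Let $M$ be a complete connected Riemannian manifold of dimension at least two, and let $k\ge2$. Then*
$$N_k(M)=\begin{cases}k+1&\text{if }M\text{ is globally harmonic},\\ k&\text{otherwise.}\end{cases}$$

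Proof:
By Theorem 1 and Corollary 1, it remains to show that $N_k(M)=k+1$ implies global harmonicity.

Let $X\in M'$ and $0<r<\operatorname{ecc}(X)$. Apply Lemma 4 with $r_i=i\varepsilon$ for $i<k$ and $r_k=r$. By Lemma 5, $P\to I$ and $b\to0$ as $\varepsilon\to0$. Therefore $\operatorname{tr}H(u,r)$ is constant on $U(r)$.

Suppose that $t=\operatorname{inj}(X)<\operatorname{ecc}(X)$, and choose $r$ with $t<r<\min(2t,\operatorname{ecc}(X))$. For small $\varepsilon$, case (a) of Lemma 4 applies. Then $P$ can be chosen singular, which contradicts $P\to I$. Thus $\operatorname{inj}=\operatorname{ecc}$ on $M'$, and by continuity on $M$. By (F2), $\tau$ is a constant $D$.

By continuity again, we can write
$$\operatorname{tr}H(u,r)=\frac{m-1}{r}+q(X,r)\qquad(X\in M,\ 0<r<D).$$
By (2), $q(X,r)\to0$ as $r\to0$. It remains to remove the dependence on $X$.

Along a unit speed geodesic $\gamma$, equation (4) and the symmetry of $\omega$ give, for $0<t-s<D$,
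$$\partial_s\log\omega=-q(\gamma(s),t-s),\qquad \partial_t\log\omega=q(\gamma(t),t-s).$$
Equating the mixed derivatives shows that $\partial_rq(X,r)=\partial_rq(A,r)$ whenever $d(X,A)=r$.

Let $X'$ be at a small distance $\varepsilon$ from $X$. On the connected sphere of radius $r$ about $X$, the function $d(X',\cdot)$ takes the values $r-\varepsilon$ and $r+\varepsilon$. So some point $A$ has distance $r$ from both $X$ and $X'$. Hence $\partial_rq(\cdot,r)$ is locally constant, and therefore constant. Integration from $r=0$ shows that $q$ does not depend on $X$. $\diamond$

**Corollary 2** *For compact $M$ and $k\ge2$, we have $N_k(M)=k+1$ if and only if $M$ is a symmetric space of rank one.*

## 6 The case of a single sphere

For $k=1$, the operator $P$ in Lemma 4 may vary with the radius, and the preceding argument is no longer available. In Lemmas 6 to 8 we assume that $N_1(M)=2$. Lemma 4 and a passage to the limit from $M'$ then give the following property.

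> $(*)$ For every $X\in M$ and $0<r<\operatorname{inj}(X)$, there is a positive semidefinite $P_r$ of trace $m$ such that $\operatorname{tr}(P_rH(u,r))$ is an affine function of $u$.

Let $G_N$ and $F_N=\operatorname{tr}G_N$ be the homogeneous terms of degree $N$ in the Taylor series of $G$ and $F$ at $v=0$. Regard the Ricci tensor as a quadratic function of $v$. By (2),
$$F_0=m,\qquad F_1=0,\qquad F_2=-\tfrac13\operatorname{Ric},\qquad F_3=-\tfrac1{12}\mathcal D\operatorname{Ric}.$$

**Lemma 6** *For $N\ge3$, the polynomial $F_N(v)$ is divisible by $|v|^2$ at every point of $M$.*

Proof:
By $(*)$ and (2), the function $\operatorname{tr}(P_rG(ru))$ of $u$ has no spherical harmonic of degree $N$. The terms $G_0,\dots,G_{N-1}$ do not contribute to that harmonic. Divide by $r^N$ and let $r\to0$. Since $P_r\to I$ by Lemma 5, the harmonic part of degree $N$ of $F_N$ vanishes. This is equivalent to the assertion. $\diamond$

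We use these infinitely many conditions together, by evaluating them along complex null directions.

**Lemma 7** *If $m\ge3$, the metric is Einstein.*

Proof:
Fix $X$, and expand (3) and (4) as formal power series at $(s,t)=(0,0)$. The coefficients are polynomials in $v\in T_XM$, so the formal identities remain valid for complex $v$. No convergence is needed. The left side of (4) becomes
$$\sum_{N,\nu\ge0}(t-s)^N\,\frac{s^\nu}{\nu!}\,\mathcal D^\nu F_N(v).$$

For $N\ge3$, Lemma 6 expresses $F_N$ as $|v|^2$ times a smooth field of polynomials. Since $\mathcal D|v|^2=0$, every $\mathcal D^\nu F_N$ with $N\geq 3$ is divisible by $|v|^2$. Since $\mathcal DF_2=4F_3$, the same holds for $\mathcal D^\nu F_2$ with $\nu\ge1$.

Take $v=u'+\mathrm iu''$ with $u',u''$ orthonormal. The polynomial $|v|^2$ vanishes at this vector. With $\rho=\operatorname{Ric}(v,v)$, equation (4) reduces to
$$(s-t)\,\partial_s\log\omega=-\tfrac13\rho\,(s-t)^2.$$
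Using $\omega(t,t)=1$, we obtain
$$\det Y(s,t)=(s-t)^m\exp\!\big(-\rho(s-t)^2/6\big). \tag{9}$$

By (3), $Y(s,t)$ is the product of an $m\times2m$ matrix depending on $s$ and a $2m\times m$ matrix depending on $t$. By the Cauchy–Binet formula, $\det Y$ is a finite sum of products of a series in $s$ and a series in $t$. The series $\partial_t^\nu\det Y(s,0)$, $\nu\geq0$, therefore span a space of finite dimension.

If $\rho\ne0$, then (9) shows that the $\nu$-th of these series is $\exp(-\rho s^2/6)$ times a polynomial of degree exactly $m+\nu$. They would then be linearly independent. Hence $\rho=0$.

Taking real parts gives $\operatorname{Ric}(u',u')=\operatorname{Ric}(u'',u'')$ for every orthonormal pair. So the Ricci tensor is a multiple of the metric at each point. By Schur's lemma the factor is constant. $\diamond$

On a surface this argument gives no information, and we need a finer expansion.

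**Lemma 8** *If $m=2$, the Gaussian curvature $K$ is constant.*

Proof:
For a function $\varphi$ on the unit circle bundle, let $\varphi^{(\nu)}$ be its Fourier component of frequency $\nu$ in the angle of $u$. We use the decomposition $\mathcal D=\eta_++\eta_-$ of Guillemin and Kazhdan [8]. The operators $\eta_\pm$ are complex conjugate vector fields that change the frequency by $\pm1$. On functions of frequency $\nu$ they satisfy
$$\eta_+\eta_--\eta_-\eta_+=-\tfrac\nu2K. \tag{10}$$
Put $K_\nu=\mathcal D^\nu K$ and $T_\nu=\eta_+^\nu K$. Then $K_\nu$ has frequencies of absolute value at most $\nu$, and $K_\nu^{(\nu)}=T_\nu$.

Write $rH(u,r)=z(u,r)\,u^\perp\otimes u^\perp$, where $u^\perp$ is a unit normal to $u$. Put $\kappa(x)=K(\gamma_u(rx))$. Then $z=-y'(0)$, where $y''+r^2\kappa y=0$, $y(0)=1$ and $y(1)=0$. Iteration with the Green function $\Gamma(x,\xi)=\min(x,\xi)(1-\max(x,\xi))$ gives
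$$z=1-r^2\!\int_0^1(1-x)^2\kappa(x)\,dx-r^4\!\int_0^1\!\!\int_0^1\Gamma(x,\xi)(1-x)(1-\xi)\kappa(x)\kappa(\xi)\,dx\,d\xi-\cdots, \tag{11}$$
where the term of degree $j$ in $\kappa$ carries the factor $r^{2j}$.

Give $K_\nu$ the weight $\nu+2$. The coefficient of $r^N$ in $z$ is then a polynomial of weight $N$ in the $K_\nu$. Consequently $z^{(0)}=1+O(r^2)$, and $z^{(\nu)}=O(r^{\nu+2})$ for $\nu\geq1$. The coefficient of $r^{\nu+2}K_\nu$ is $-2/(\nu+3)!$.

We have $\langle P_ru^\perp,u^\perp\rangle=1+p+\bar p$, where $p$ has frequency two. By $(*)$, the product $z(1+p+\bar p)$ has no components of frequency two or three:
$$z^{(2)}+z^{(0)}p+z^{(4)}\bar p=0,\qquad z^{(3)}+z^{(1)}p+z^{(5)}\bar p=0.$$
The first equation gives $p=-z^{(2)}+O(r^2|z^{(2)}|)$. The second then gives
$$z^{(3)}=z^{(1)}z^{(2)}+O\big(r^5|z^{(2)}|\big). \tag{12}$$
We examine (12) at three orders.

*Order five.* The right side is $O(r^7)$, while the left side begins with $-r^5T_3/360$. Hence $T_3=0$ everywhere.

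*Order seven.* The monomials of weight seven are $K_5$, $K_1K_2$, $K_0K_3$ and $K_0^2K_1$. The last two have no component of frequency three, and $(K_1K_2)^{(3)}=T_1T_2$.

To find $K_5^{(3)}$, put $V_\nu=\eta_-T_\nu$. Then $V_3=V_4=0$, and (10) gives
$$\eta_+V_0=V_1,\qquad \eta_+V_1=V_2-\tfrac12KT_1,\qquad \eta_+V_2=-KT_2.$$
Since $\eta_+^2(KT_1)=3T_1T_2$, it follows that
$$K_5^{(3)}=\eta_+^4V_0+\eta_+^3V_1+\eta_+^2V_2=\left(-\tfrac52-\tfrac52-1\right)T_1T_2=-6T_1T_2.$$

Next, $\int_0^1\Gamma(x,\xi)\,\xi(1-\xi)\,d\xi=(x-2x^3+x^4)/12$. So the coefficient of $r^7K_1K_2$ in (11) is
$$-\frac1{12}\int_0^1(x-2x^3+x^4)\,x^2(1-x)\,dx=-\frac{17}{10080}.$$
The coefficient of $r^7$ on the left of (12) is therefore
$$\left(\frac6{20160}-\frac{17}{10080}\right)T_1T_2=-\frac{T_1T_2}{720}.$$
On the right it is $(-T_1/12)(-T_2/60)=T_1T_2/720$. Hence $T_1T_2=0$.

*Order nine.* Suppose that $dK\ne0$ on a connected open set. There $T_1\ne0$, so $T_2=0$. Thus $K_2=2V_1$ is a real function on the surface, and $\eta_+K_2=-KT_1$. It follows that $K_2+K^2/2$ is a constant $a$. Along every unit speed geodesic in this set,
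$$K''=a-\tfrac12K^2. \tag{13}$$

By (13), the coefficient of $r^N$ in $z$ is a universal polynomial of weight $N$ in $K_0$, $K_1$ and $a$, where $a$ has weight four. Only $K_1$ depends on $u$. Hence
$$z^{(\nu)}=g_\nu\,(T_1/12)^\nu\,r^{3\nu}+O(r^{3\nu+1})\qquad(\nu=1,2,3)$$
with universal constants $g_\nu$. Equation (12) requires $g_3=g_1g_2$.

We can compute these constants from the solution of (13) with $a=K(0)=0$ and $K'(0)=12$, which is
$$K(t)=12t-6t^4+\tfrac{12}7t^7-\tfrac37t^{10}+\cdots.$$
Both $K'$ and $2K+tK'$ solve $y''+Ky=0$. So $E=K'/12$ and $S=(2K+tK')/36$, and by (1),
$$z=\frac{rE(r)}{S(r)}=\frac{1-2r^3+r^6-\frac5{14}r^9+\cdots}{1-r^3+\frac37r^6-\frac17r^9+\cdots}=1-r^3-\tfrac37r^6-\tfrac3{14}r^9+\cdots.$$
Thus $g_3=-3/14$, whereas $g_1g_2=3/7$. This contradiction shows that $dK=0$. $\diamond$

We can now pass from small spheres to the global geometry.

**Theorem 3** *Suppose that $N_1(M)=2$. Then the metric is Einstein, and it has constant curvature if $m=2$. Moreover, $\tau$ is constant. Thus either $M$ has no cut points, or $M$ is compact and its injectivity radius equals its diameter.*

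Proof:
The curvature assertions are Lemmas 7 and 8. Such a metric is real analytic [6], so $H(u,r)$ is analytic for $0<r<\tau(u)$.

Suppose that $t=\operatorname{inj}(X)<\operatorname{ecc}(X)$ for some $X\in M'$. Fix $r^*$ strictly between these two numbers. For $0<r<r^*$, consider the homogeneous linear system
$$\operatorname{tr}(PH(u,r))=a+\langle b,u\rangle,\qquad u\in U(r^*), \tag{14}$$
in the unknowns $(P,a,b)$, with $P$ symmetric. Let $N$ be the number of unknowns. By Lemma 4, the system has a nonzero solution for every $r$. For $r>t$ it has a nonzero solution with $\det P=0$.

Take a small radius $r_0$. By analyticity, a solution of (14) at $r_0$ satisfies the equation for all $u$. By Lemma 5, a solution with $\operatorname{tr}P=0$ vanishes, and every other solution has $\det P\ne0$. Hence the system has rank $N-1$ at $r_0$.

Choose $N-1$ directions $u$ that give independent equations at $r_0$. The signed maximal minors of these equations form a vector $(P(r),a(r),b(r))$ that is analytic on $(0,r^*)$. Wherever this vector is nonzero, every solution of (14) is a multiple of it. Thus $\det P(r_0)\ne0$, while $\det P(r)=0$ on $(t,r^*)$. This is impossible for an analytic function.

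Hence $\operatorname{inj}=\operatorname{ecc}$ on $M'$. Continuity and (F2) complete the proof. $\diamond$

**Theorem 4** *Suppose that $M$ has dimension two or three, or that $M$ is locally symmetric. The following statements are equivalent.*

1. *Every optimal sphere of every instance of (P$_1$) intersects at least two facilities.*
2. *Every instance of (P$_1$) that has an optimal sphere has one intersecting at least two facilities.*
3. *$M$ is globally harmonic.*

*In dimensions two and three, these manifolds are, up to scale, $\mathbb R^m$, $\mathbb H^m$, $S^m$ and $\mathbb{RP}^m$ with their standard metrics.*

Proof:
Theorem 1 shows that 3 implies 1, and 1 clearly implies 2. Assume 2. By Theorem 3, $\tau$ is constant, so it suffices to show that $\operatorname{tr}H(u,t)$ depends only on $t$.

If $m\le3$, the curvature is constant by Theorem 3, because a three-dimensional Einstein metric has constant curvature. So $M$ is globally harmonic. If there are no cut points, $M$ is simply connected and equals $\mathbb R^m$ or $\mathbb H^m$. The compact cases follow from the list in Section 2.

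If $M$ is locally symmetric, $R_v$ is constant along $\gamma_v$ and $G(v)=\sqrt{R_v}\cot\sqrt{R_v}$. All even Taylor coefficients of $x\cot x$ are nonzero. By Lemma 6 and the Einstein condition, $\operatorname{tr}R_v^{\,j}=0$ for all $j\ge1$ and all complex null vectors $v$. Thus $R_v$ is nilpotent for these vectors.

On the complexified tangent space of a maximal flat, the eigenvalues of $R_v$ are zero and the numbers $\pm\alpha(v)^2$, where $\alpha$ runs through the restricted roots. If the rank is at least two, the null vectors span this space. Then there are no nonzero roots, and $M$ is flat. In the flat case and in rank one, the eigenvalues of $R_u$ do not depend on $u$. Hence $\operatorname{tr}H(u,t)$ depends only on $t$. $\diamond$

In particular, the two-point theorem fails on every symmetric space of higher rank other than Euclidean space. This includes the Grassmannians of higher rank and the spaces of positive definite matrices of order at least two, with their invariant metrics.

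## 7 Conclusion

Choosing the radii as medians puts $k$ facilities on an optimal system of $k$ concentric spheres in any geometry. On a complete Riemannian manifold, at most one further incidence can be guaranteed. For $k\ge2$, it is guaranteed exactly on the globally harmonic manifolds. For one sphere, the same holds in dimensions two and three and among locally symmetric spaces. In all these settings, if the manifold is not globally harmonic, there are instances on which a search restricted to systems with a sphere through two facilities misses every optimal solution.

We have not decided whether $N_1(M)=2$ implies global harmonicity for general manifolds of dimension at least four. By Theorem 3, a noncompact exception would be a simply connected Einstein manifold without conjugate points. A compact exception would be an Einstein counterexample to the Blaschke conjecture, which asserts that a compact manifold whose injectivity radius equals its diameter is symmetric of rank one [1].
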